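\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Terminal Orbits of 3D Source-Seeking Swarms under SO(3) Geometric Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper studies where a swarm of robots with constant speed $s$ ends up when it tracks its measured ascending direction with a logarithmic $\SO$ controller of gain $k$. The roll rate $\nu$ of the reference, so far regarded as free, decides how far from the source the swarm can settle. For a quadratic field, the motion depends on the product $A$ of the deployment covariance and the negative Hessian. If $A$ is isotropic, the centroid approaches a sphere of radius $r_*=2s/(\pi k)$. If $A$ is proportional to $\mathrm{diag}(1,1,1/\kappa)$ with $\kappa>1$, then for every gain and constant roll rate there are locally exponentially stable circular orbits displaced by $\kappa r_*|\nu|/\sqrt{\nu^2+(\pi k/2)^2}$. Under weak generic anisotropy and constant roll, almost every state of a given compact set ends up circling the flattest axis. For strongly concave fields, small isotropic deployments, sufficient gain and fast roll, the swarm remains near the points where the level sets have mean curvature $1/r_*$. The results assume a common initial attitude and exclude an explicit null set of initial states. They hold to any prescribed accuracy for nearly common attitudes, with a deployment that is non-degenerate for all time.
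\end{abstract}

\begin{keyword}
Multi-agent systems, Source Seeking, Attitude Control, Averaging, Nonlinear Control Systems
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec: intro}

Sampling the water above a hydrothermal vent, relaying the signal of a rescue beacon, watching a gas leak until a crew arrives: in each of these missions, the robots must reach the maximum of a scalar field and then stay near it. Fixed-wing aircraft and other constant-speed vehicles cannot stay by stopping. The accuracy of a swarm of such vehicles is set by the motion into which it settles.

\citet{acuaviva2023} and \citet{bautista2024} showed how a swarm with a generic deployment obtains an ascending direction from its field readings. \citet{source} steer 3D constant-speed robots along this direction with the logarithmic feedback on $\SO$ of \citet{bullo1995}. Their analysis treats the direction as an external signal with a known turn-rate bound, and it leaves the roll of the reference about that direction free for secondary objectives. No such bound is available near the source, where the direction is singular. The planar analysis of \citet{acuaviva2024} sets this region aside for the same reason.

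Circling a source is familiar for single vehicles under extremum seeking, where it has been analyzed mainly for radially symmetric fields \citep{cochran2009a, cochran2009b, suttner2023, wang2026}, and for beacon-referenced pursuit \citep{galloway2019}. Those works concern other feedback laws. We know of no analysis of the terminal motion under $\SO$ alignment, nor of its dependence on the roll and on the anisotropy of the field or the deployment.

In this paper, we close the loop and ask: \emph{where does the swarm end up, and is the roll really free?} We keep the controller and the estimator unchanged and assume no turn-rate bound. We assume instead that the robots start with equal or nearly equal attitudes, away from an explicit null set of states. We answer the question in four regimes. (i) For an isotropic estimate, the swarm approaches a sphere, on which the roll acts as a steering input. (ii) For an estimate close to the gradient of a strongly concave function, with sufficient gain and fast roll, it is held where the level sets have mean curvature $\pi k/(2s)$. (iii) For a linear axisymmetric estimate with one flat axis, there are explicit locally stable orbits for every gain, constant roll rate and condition number. (iv) For a linear estimate with weak generic anisotropy and constant roll, orbits around the flattest axis attract almost every state of a given compact set. By (iii), any nonzero constant roll can hold a sufficiently flat swarm arbitrarily far from the source. Without roll, the same swarm has a stable orbit centered at the source, whose radius does not depend on the flatness.

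The rest of the paper proceeds as follows. Section \ref{sec: prelim} describes the closed loop and states the problem. Section \ref{sec: analysis} reduces the dynamics, analyzes the four regimes, and transfers the conclusions to the whole swarm. Section \ref{sec: example} evaluates the formulas on an example, and Section \ref{sec: conclusion} lists what remains open.

\section{Preliminaries and Problem Statement}
\label{sec: prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_1=[1\;0\;0]^\top$, and $y^\wedge y'=y\times y'$. The distance $d_{\SO}(R,R')$ is the rotation angle of $R^\top R'$. It comes from a bi-invariant metric of constant curvature $1/4$, and $\log R$ is smooth where the angle of $R$ is less than $\pi$. Smooth means $C^\infty$.

\subsection{Robot Kinematics and the $\SO$ Controller}

Each of the $N$ robots has position $p_i\in\R^3$ and attitude $R_i\in\SO$, and moves according to
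\begin{equation} \label{eq: kin}
\dot p_i=sR_ie_1,\qquad \dot R_i=R_i\Omega_i,
\end{equation}
with $s>0$ constant. The robots share a desired attitude $R_d$ whose first column is a unit vector $m_d$. Any such frame satisfies
\begin{equation} \label{eq: ref}
\dot R_d=(m_d\times\dot m_d+\nu m_d)^\wedge R_d
\end{equation}
for some \emph{roll rate} $\nu(t)$. The first term is unknown to the robots, and the second is chosen by design. The controller of \citet{source} feeds the known term forward:
\begin{equation} \label{eq: control}
\Omega_i=-k\log E_i+\nu E_i^\top e_1^\wedge E_i,\qquad E_i:=R_d^\top R_i,
\end{equation}
where $k>0$. With $\omega^u:=R_d^\top(m_d\times\dot m_d)$, differentiation gives
\begin{equation} \label{eq: error}
\dot E_i=-(\omega^u)^\wedge E_i-kE_i\log E_i .
\end{equation}
The \emph{attitude error} of robot $i$ is $\theta_i:=d_{\SO}(I,E_i)$, and the \emph{spread} of the swarm is $\eta:=\max_i d_{\SO}(R_1,R_i)$. Two constants appear throughout:
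\begin{equation*}
\omega_0:=\frac{\pi k}{2},\qquad r_*:=\frac{s}{\omega_0}=\frac{2s}{\pi k}.
\end{equation*}

\subsection{The Ascending Direction and Problem Formulation}
\label{sec: models}

Let $p_c$ be the centroid and $x_i:=p_i-p_c$. The \emph{deployment} $x=(x_1,\dots,x_N)$ is \emph{non-degenerate} if $P(x):=\frac1N\sum_i x_ix_i^\top$ is invertible. For a smooth field $\sigma$ with source $p_\sigma$, the loop is closed by
\begin{equation} \label{eq: md}
m_d=\frac{\ell}{\|\ell\|},\qquad \ell(p_c,x):=\frac1N\sum_{i=1}^N\sigma(p_c+x_i)\,x_i .
\end{equation}
Up to a positive factor, $\ell$ is the vector $L_\sigma$ of \citet{acuaviva2023}. The closed loop is well defined while $\ell\neq0$ and all $\theta_i<\pi$.

We compare $\ell$ with a \emph{model}, by which we mean a smooth diffeomorphism $g:\R^3\to\R^3$. We write $p^*:=g^{-1}(0)$ and $A:=-Dg$. Given a smooth weight $\gamma>0$, the \emph{model position} of the swarm is
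\begin{equation} \label{eq: modelpos}
p=\Phi(p_c,x):=g^{-1}\big(\gamma(p_c)\,\ell(p_c,x)\big),
\end{equation}
so that $m_d=g(p)/\|g(p)\|$ exactly. The \emph{mismatch} of $x$ on a closed ball $B$ is the maximum over $p_c\in B$ of $\|\Phi-p_c\|$ and $\|\partial_{p_c}\Phi-I\|$. Two cases are of interest.

\emph{Quadratic fields.} Let $\sigma(y)=\sigma_0-\frac12(y-p_\sigma)^\top Q(y-p_\sigma)$ with $Q\succ0$, and let $x$ be non-degenerate. Then
\begin{equation*}
\ell=-PQ(p_c-p_\sigma)-\frac1{2N}\sum_i(x_i^\top Qx_i)\,x_i .
\end{equation*}
Hence a linear model $g(p)=-A(p-p^*)$, with $A$ any positive multiple of $PQ$, has zero mismatch. If $x$ is centrally symmetric, then $p^*=p_\sigma$.

\emph{Small isotropic deployments.} Let $\sigma=\Theta\circ\varphi$, with $\varphi$ strongly concave and $\Theta'>0$; Gaussians are an example. Let $x=D\bar x$ with $P(\bar x)=I$. By Taylor's formula, $\ell=D^2\nabla\sigma+O(D^3)$ in $C^1(B)$. Hence $g=\nabla\varphi$, with $\gamma=1/(D^2\Theta'(\varphi))$, has mismatch $O(D)$.

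\begin{prob} \label{prob: main}
For the closed loop \eqref{eq: kin}--\eqref{eq: control} and \eqref{eq: md}, and without assuming a bound on $\|\dot m_d\|$:
\begin{enumerate}[label=(\roman*)]
\item find the set that the centroid approaches, and its dependence on $\nu$;
\item show that the loop stays well defined and the deployment non-degenerate for all $t\geq0$.
\end{enumerate}
\end{prob}

\section{Closed-Loop Analysis on $\SO$}
\label{sec: analysis}

\subsection{Reduction to Heading Error and Twist}

We first follow robot $1$ and drop its index. Let $x_B:=Re_1$ be its heading, and define the \emph{disturbance} $\Delta$ by
\begin{equation} \label{eq: wind}
\dot p=sx_B+\Delta .
\end{equation}
If all initial attitudes agree, then by \eqref{eq: error} they agree forever and $x$ is constant. If the mismatch also vanishes, then $p=p_c$ and $\Delta=0$. We call the case $\Delta=0$ \emph{nominal}.

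Write $g(p)=\rho m$ with $m=m_d$, and let $\delta$ be the angle between $x_B$ and $m$. We exclude the null set of states where $\rho=0$, $\delta=0$ or $\theta=\pi$. A frame $F=[m\;u\;v]\in\SO$ is then defined by
\begin{equation*}
x_B=\cos\delta\,m+\sin\delta\,u,\qquad v=m\times u .
\end{equation*}
Write the unit quaternion of $E$ with positive scalar part as $q=q_a+q_b\mathbf j$, with $q_a,q_b\in\mathbb C$ and $e_1$ identified with $i$. The \emph{twist} is $\chi:=2\arg q_a$. The state is
\begin{equation*}
X=(\rho,\delta,\chi,F)\in\mathcal M:=(0,\infty)\times(0,\pi)\times(-\pi,\pi)\times\SO,
\end{equation*}
and it determines $p=g^{-1}(\rho m)$.

\begin{lem} \label{lem: reduction}
We have $\cos\frac\theta2=\cos\frac\delta2\cos\frac\chi2$. Let $h:=\theta/\sin\theta$, $\alpha_1:=u^\top A\dot p/\rho$ and $\alpha_2:=v^\top A\dot p/\rho$. Then
\begin{equation} \label{eq: reduced}
\begin{aligned}
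\dot\rho&=-m^\top A\dot p,\\
\dot\delta&=\alpha_1-kh\sin\delta\cos^2(\chi/2),\\
\dot\chi&=-\alpha_2\tan(\delta/2)-kh\sin\chi,\\
\dot F&=\omega_F^\wedge F,
\end{aligned}
\end{equation}
where
\begin{equation*}
\omega_F=\big(\nu+\alpha_2\cot\delta-\tfrac k2h\sin\chi\big)m+\alpha_2u-\alpha_1v .
\end{equation*}
\end{lem}
\begin{pf}
From $\dot g=-A\dot p$ we obtain the first equation and $\dot m=-\alpha_1u-\alpha_2v$. Thus $m\times\dot m=\alpha_2u-\alpha_1v$.

The heading in the frame $R_d$ is
\begin{equation*}
q\,i\,\bar q=(|q_a|^2-|q_b|^2)\,i-2iq_aq_b\,\mathbf j .
\end{equation*}
Hence $|q_a|=\cos\frac\delta2$ and $|q_b|=\sin\frac\delta2$, which gives the formula for $q_0:=\re q_a=\cos\frac\theta2$. Writing $-2iq_aq_b=e^{i\psi}\sin\delta$, we have $F=R_d\exp(\psi e_1^\wedge)$ and $\omega^u=(\alpha_2-i\alpha_1)e^{i\psi}\mathbf j$.

The feedback term of \eqref{eq: error} keeps the rotation axis fixed and reduces the angle at rate $k\theta$. Therefore
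\begin{equation*}
\dot q=-\tfrac12\omega^uq+khq_0(1-q_0q).
\end{equation*}
Using $\mathbf j q=\bar q_a\mathbf j-\bar q_b$, this becomes
\begin{align*}
\dot q_a/q_a&=-\tfrac12(\alpha_1+i\alpha_2)\tan\tfrac\delta2+kh\,(q_0/q_a-q_0^2),\\
\dot q_b/q_b&=\tfrac12(\alpha_1+i\alpha_2)\cot\tfrac\delta2-khq_0^2,
\end{align*}
where $q_0/q_a=e^{-i\chi/2}\cos\frac\chi2$. The real part of the second line gives $\dot\delta$, and the imaginary part of the first gives $\dot\chi$. The two imaginary parts add up to $\dot\psi=\alpha_2\cot\delta-\frac k2h\sin\chi$. Finally, \eqref{eq: ref} gives $\omega_F=m\times\dot m+(\nu+\dot\psi)m$.
\end{pf}

To pass from one robot to the swarm, we need convergence that survives small disturbances.

\begin{defn}[Capture] \label{def: capture}
An open set $\mathcal U\subset\mathcal M$ \emph{captures} a compact set $K\subset\mathcal M$ if there are $\Delta_0,T>0$ and a compact set $K'\subset\mathcal M$ with the following property. Every solution of \eqref{eq: wind}--\eqref{eq: reduced} with $X(0)\in K$ and continuous $\|\Delta\|\leq\Delta_0$ stays in $K'$, and lies in $\mathcal U$ for $t\geq T$, as long as it is defined.
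\end{defn}

The next lemma is the usual argument for practical stability \citep{moreau2000}.

\begin{lem} \label{lem: shadow}
Let $\mathcal A$ be a compact asymptotically stable set of a smooth system on a Riemannian manifold, let $K$ be a compact subset of its basin, and let $\epsilon>0$. There are $T,\epsilon'>0$ and compact sets $K_0,K'$ such that the following holds. Suppose that a curve $Y$ starts in $K$ and that, whenever $Y(jT)\in K_0$ for an integer $j\geq0$, it stays on $[jT,(j+1)T]$ within $\epsilon'$ of the solution issued from $Y(jT)$. Then $Y$ stays in $K'$, and within $\epsilon$ of $\mathcal A$ for $t\geq T$.
\end{lem}
\begin{pf}
Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal A$ is a compact subset of the basin whose solutions stay within $\epsilon/2$ of $\mathcal A$. Let $K_0$ be its union with $K$. Attraction is uniform on $K_0$, so at some time $T$ all solutions from $K_0$ are within $r/2$ of $\mathcal A$. Take $\epsilon'<\min\{r,\epsilon\}/2$ so small that the closed $\epsilon'$-neighborhood $K'$ of these arcs is compact. By induction, $Y(jT)$ is within $r$ of $\mathcal A$ for all $j\geq1$, and both claims follow.
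\end{pf}

In particular, let $\nu$ be constant and let $\mathcal A$ be a compact asymptotically stable set of the nominal system. By Gr\"onwall's inequality, every neighborhood of $\mathcal A$ captures every compact subset of its basin.

\subsection{Reflection by the Curvature of the Level Sets}

\begin{assum}[Concave model] \label{as: concave}
The model is $g=\nabla\varphi$, where $A=-\nabla^2\varphi$ is $M$-Lipschitz and $\lambda I\preceq A\preceq\Lambda I$ with $\lambda>0$. The gain satisfies $k>2sM/(\pi\lambda)$.
\end{assum}

If $\varphi$ is quadratic, every gain is allowed. The mean curvature of the level set of $\varphi$ through $p\neq p^*$ is
\begin{equation*}
H(p):=-\tfrac12\operatorname{div}m=\frac{\tr A-m^\top Am}{2\rho}\in\Big[\frac\lambda\rho,\frac\Lambda\rho\Big].
\end{equation*}
Define the compact set $\Sigma:=\{p\,|\,H(p)=1/r_*\}$ and the \emph{guiding system}
\begin{equation} \label{eq: guiding}
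\begin{aligned}
\dot p&=s\cos\delta\;m(p),\\
\dot\delta&=\sin\delta\,\big(sH(p)-kh\cos^2(\chi/2)\big),\\
\dot\chi&=-kh\sin\chi .
\end{aligned}
\end{equation}
Converging gradient lines increase the heading error, as converging field lines increase the pitch angle of a particle in a magnetic mirror \citep{northrop1963}. The Lyapunov function below extends the logarithm of the magnetic moment to $\SO$. Planar functions of this type were used by \citet{zhang2004}.

\begin{lem} \label{lem: mirror}
Under Assumption \ref{as: concave}, the set $\Sigma\times\{\pi/2\}\times\{0\}$ is asymptotically stable for \eqref{eq: guiding}. Its basin is all of $(\R^3\setminus\{p^*\})\times(0,\pi)\times(-\pi,\pi)$.
\end{lem}
\begin{pf}
Let a prime denote the derivative with respect to arc length $\xi$ along an integral line of $m$. Since $\rho'=-m^\top Am\in[-\Lambda,-\lambda]$, the value of $\rho$ decreases from $\infty$ to $0$ along each line. So $H$ tends to $0$ at one end and to $\infty$ at the other. From $m'=-(I-mm^\top)Am/\rho$ we get $m^\top Am'\leq0$, and therefore
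\begin{align*}
H'&=\frac{\tr A'-m^\top A'm-2m^\top Am'}{2\rho}+\frac{H\,m^\top Am}{\rho}\\
&\geq\frac{\lambda H-M}{\rho}.
\end{align*}
This is positive on $\Sigma$ by the gain condition. Thus each line crosses $\Sigma$ exactly once, and transversally.

Let $U(p)$ be the signed integral of $(H-1/r_*)\,\mathrm d\xi$ from that crossing to $p$. It is smooth, nonnegative, and zero only on $\Sigma$. For $\rho<\lambda r_*$ and $\rho>\Lambda r_*$, respectively,
\begin{equation*}
\Lambda U\geq\int_\rho^{\lambda r_*}\!\Big(\frac\lambda r-\frac1{r_*}\Big)\mathrm dr,\quad
\Lambda U\geq\int_{\Lambda r_*}^{\rho}\!\Big(\frac1{r_*}-\frac\Lambda r\Big)\mathrm dr .
\end{equation*}
Hence $U\to\infty$ as $\rho\to0$ or $\rho\to\infty$. The function
\begin{equation*}
W:=U(p)-\ln\big(\sin\delta\,\cos(\chi/2)\big)
\end{equation*}
therefore has compact sublevel sets, and it vanishes exactly on the set in the statement.

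Since $\cos\delta\cos^2\frac\chi2-\sin^2\frac\chi2=\cos\theta$, along \eqref{eq: guiding} we have
\begin{align*}
\dot W&=kh\cos\theta-\omega_0\cos\delta\\
&=-k\big(\tfrac\pi2-h\big)\cos\theta-\omega_0(\cos\delta-\cos\theta).
\end{align*}
The function $h$ is strictly increasing in $\theta$ and equals $\pi/2$ at $\theta=\pi/2$. Also $\delta\leq\theta$, with equality only if $\chi=0$. So $\dot W\leq0$, with equality only if $\delta=\pi/2$ and $\chi=0$. At such points $\dot\delta=sH-\omega_0$, which vanishes only on $\Sigma$. LaSalle's principle completes the proof.
\end{pf}

In the isotropic case, the guiding system gives the distance to $p^*$ exactly, whatever the roll. Let
\begin{equation*}
\mathcal S:=\{X\in\mathcal M\,|\,\rho=r_*,\ \delta=\pi/2,\ \chi=0\}.
\end{equation*}

\begin{prop}[Terminal Sphere] \label{prop: sphere}
Let $A=I$ and let $\nu(t)$ be continuous. Every nominal solution in $\mathcal M$ converges to $\mathcal S$, and every neighborhood of $\mathcal S$ captures every compact set. On $\mathcal S$, the point $p$ moves on the sphere $\|p-p^*\|=r_*$ with geodesic curvature $\nu(t)/s$.
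\end{prop}
\begin{pf}
For $\Delta=0$ we have $\dot\rho=-s\cos\delta$, $\alpha_1=s\sin\delta/\rho$ and $\alpha_2=0$. So $(\rho,\delta,\chi)$ obeys an autonomous system, the same one that it obeys under \eqref{eq: guiding} with $H=1/\rho$. Lemma \ref{lem: mirror} gives convergence. The disturbance changes this system by $O(\|\Delta\|)$ on compact sets, so Lemma \ref{lem: shadow} gives capture. On $\mathcal S$ we have $\dot p=su$ and $\dot u=\omega_0m+\nu v$, where $m$ is normal to the sphere.
\end{pf}

Under fast roll, the guiding system governs every concave model.

\begin{prop}[Mean-Curvature Barrier] \label{prop: fast}
Let Assumption \ref{as: concave} hold, let $K\subset\mathcal M$ be compact, and let $\mathcal U$ be an open neighborhood of $\{X\,|\,p\in\Sigma,\ \delta=\pi/2,\ \chi=0\}$. There is $\nu_0$ such that $\mathcal U$ captures $K$ for every constant $\nu$ with $|\nu|\geq\nu_0$.
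\end{prop}
\begin{pf}
The space $\mathcal M$ is a circle bundle over the variables $Y=(p,\delta,\chi)$. Its fibers are generated by the vector field $\partial_\psi$ that rotates $(u,v)$ about $m$. The roll enters \eqref{eq: reduced} only through the term $\nu\partial_\psi$, and $\dot Y=b(X)+O(\|\Delta\|)$ with $b$ independent of $\nu$. Since $A$ is symmetric, the averages over a fiber are
\begin{gather*}
\langle x_B\rangle=\cos\delta\,m,\qquad \langle v^\top Ax_B\rangle=0,\\
\langle u^\top Ax_B\rangle=\rho H\sin\delta .
\end{gather*}
Hence $\langle b\rangle$ is the right-hand side of \eqref{eq: guiding}.

Let $b_1(X)$ be the smooth zero-mean solution of $\partial_\psi b_1=b-\langle b\rangle$. For $|\nu|\geq1$ and uniformly on compact sets,
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\Big(Y-\frac{b_1(X)}\nu\Big)=\langle b\rangle(Y)+O\Big(\frac1{|\nu|}+\|\Delta\|\Big).
\end{equation*}
Take $T,\epsilon',K_0,K'$ from Lemmas \ref{lem: shadow} and \ref{lem: mirror}. By Gr\"onwall's inequality, on an interval of length $T$ that starts in $K_0$, and while it is in $K'$, the curve $Y$ stays within $O(1/|\nu|+\Delta_0)$ of the guiding solution. For large $|\nu|$ and small $\Delta_0$ this is less than $\epsilon'$. So $Y$ does not leave $K'$ on that interval, and Lemma \ref{lem: shadow} applies.
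\end{pf}

\begin{rem}
Let $A$ be constant and symmetric with eigenvalues $0<\lambda_1\leq\lambda_2\leq\lambda_3$. Then $\Sigma$ consists of the points $p^*-\frac{r_*}2(\tr A-m^\top Am)A^{-1}m$ with $\|m\|=1$. Its largest distance from $p^*$ is $r_*(\lambda_2+\lambda_3)/(2\lambda_1)$, attained on the flattest axis.
\end{rem}

\subsection{Orbits Around the Flattest Axis}

We now allow any constant roll rate, including zero, and take $A$ constant. Define $\omega:=\sqrt{\nu^2+\omega_0^2}$, $\cos\beta:=\nu/\omega$, $\sin\beta:=\omega_0/\omega$, and
\begin{equation*}
n:=\cos\beta\,m-\sin\beta\,v,\qquad f:=\sin\beta\,m+\cos\beta\,v .
\end{equation*}
The frame $(u,f,n)$ is right-handed. For $A=I$ we have $\omega_F=\omega n$ on $\mathcal S$, so $\mathcal S$ is filled with circular orbits, one for each axis $n$. We show that anisotropy selects among them.

In the computations of this subsection, $\Delta=0$ and the units are such that $s=r_*=\omega_0=1$ and $k=2/\pi$. Put $\varrho:=\rho-1$, $d:=\delta-\pi/2$, $\Gamma:=(A-I)x_B$ and $\tilde\omega:=\omega_F-\omega n$. Subscripts denote components, as in $\Gamma_m=m^\top\Gamma$. To first order in $(\varrho,d,\chi,\Gamma)$, Lemma \ref{lem: reduction} gives
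\begin{equation} \label{eq: linear}
\begin{gathered}
\dot\varrho=d-\Gamma_m,\quad \dot d=-\varrho-kd+\Gamma_u,\quad \dot\chi=-\chi-\Gamma_v,\\
\tilde\omega=-\tfrac12\chi\,m+\Gamma_v\,u+(\varrho-\Gamma_u)\,v .
\end{gathered}
\end{equation}
This system is stable, with characteristic polynomial $(z+1)\Pi(z)$, where $\Pi(z):=z^2+kz+1$.

For an input $\Gamma=\zeta n$, the Laplace transforms satisfy $\varrho=-(z+k)d$ and $\chi=\zeta\sin\beta/(z+1)$. It follows that
\begin{equation} \label{eq: transfer}
d=\frac{\cos\beta}{\Pi(z)}\,\zeta,\quad \tilde\omega_u=-\zeta\sin\beta,\quad \tilde\omega_f=-G(z)\,\zeta,
\end{equation}
where
\begin{equation*}
G(z):=\frac{\sin^2\beta}{2(z+1)}+\cos^2\beta\,\frac{z+k}{\Pi(z)} .
\end{equation*}
The transfer function $G$ is positive real. In particular,
\begin{equation} \label{eq: passive}
G_r:=\re G(i\omega)=\frac{\sin^2\beta}{2(1+\omega^2)}+\frac{k\cos^2\beta}{|\Pi(i\omega)|^2}>0 .
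\end{equation}

\begin{prop}[Displaced Orbits] \label{prop: ridge}
Let $A=I-(1-1/\kappa)aa^\top$ with $\|a\|=1$ and $\kappa>1$. For every $k>0$ and every constant $\nu$, the sets
\begin{equation*}
\mathcal C_\pm:=\{X\in\mathcal S\,|\,n=\pm a\}
\end{equation*}
are locally exponentially stable periodic orbits of the nominal system. On them, $p$ describes a circle with axis $a$ whose radius and center are
\begin{equation} \label{eq: circle}
\frac{s}{\sqrt{\nu^2+\omega_0^2}}\qquad\text{and}\qquad p^*\mp\frac{\kappa r_*\nu}{\sqrt{\nu^2+\omega_0^2}}\,a .
\end{equation}
\end{prop}
\begin{pf}
On $\mathcal C_\pm$ the heading $x_B=u$ is orthogonal to $a$, so $\Gamma=0$ and \eqref{eq: reduced} agrees with the isotropic system. Thus both sets are periodic orbits. On them,
\begin{equation*}
p-p^*=-r_*A^{-1}m=-r_*(\kappa\cos\beta\,n+\sin\beta\,f),
\end{equation*}
which gives \eqref{eq: circle}. Replacing $a$ by $-a$ exchanges the orbits, so we consider $\mathcal C_+$.

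The system commutes with rotations about $a$. In the quotient, $\mathcal C_+$ is an equilibrium with local coordinates $(\varrho,d,\chi,a_u,a_f)$. Let $\mu:=1-1/\kappa\in(0,1)$. To first order, $\Gamma=\zeta n$, and
\begin{gather*}
\zeta=-\mu\,a^\top x_B=-\mu\,(a_u-d\cos\beta),\\
\dot a_u=\omega a_f-\tilde\omega_f,\qquad \dot a_f=-\omega a_u+\tilde\omega_u .
\end{gather*}
By \eqref{eq: transfer} and $\omega\sin\beta=1$, we have $(z^2+\omega^2)a_u=(zG-1)\zeta$. The transfer function from $\zeta$ to $a_u-d\cos\beta$ is therefore $-Z(z)/(z^2+\omega^2)$, with
\begin{equation*}
Z(z):=\sin^2\beta\,\frac{z+2}{2(z+1)}+\cos^2\beta\,\frac{z^2+\omega^2+1}{\Pi(z)} .
\end{equation*}
The feedback has rank one, so the characteristic polynomial of the linearization is the monic quintic
\begin{equation} \label{eq: quintic}
(z+1)\,\Pi(z)\,\big[z^2+\omega^2-\mu Z(z)\big].
\end{equation}

We claim that it has no root on the imaginary axis for $\mu\in(0,1)$. Since $Z(0)=\omega^2$, the bracket equals $(1-\mu)\omega^2>0$ at $z=0$. At $z=iy$ with $y>0$, put $J:=\cos^2\beta\,(\omega^2+1-y^2)/|\Pi(iy)|^2$. Then
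\begin{align*}
\im Z(iy)&=-\frac{y\sin^2\beta}{2(1+y^2)}-kyJ,\\
\re Z(iy)&=\frac{(2+y^2)\sin^2\beta}{2(1+y^2)}+(1-y^2)J .
\end{align*}
If $y^2\leq\omega^2+1$, then $\im Z<0$, so the bracket is not real. If $y^2>\omega^2+1$, then $\re Z>0$ and $\omega^2-y^2<0$, so the bracket has negative real part. This proves the claim.

At $\mu=0$, three roots of \eqref{eq: quintic} are stable, and the others are the simple roots $\pm i\omega$. These two satisfy
\begin{equation*}
\re\frac{\mathrm dz}{\mathrm d\mu}\Big|_{\mu=0}=\frac{\im Z(i\omega)}{2\omega}<0 .
\end{equation*}
So \eqref{eq: quintic} is Hurwitz for small $\mu>0$. By the claim and continuity of the roots, it is Hurwitz for all $\mu\in(0,1)$.
\end{pf}

Proposition \ref{prop: ridge} is local in the state. For weak anisotropy, we can drop the axial symmetry and show that such orbits are the typical outcome. The next result covers quadratic fields with $P=I+\tau S_P$ and $Q=I+\tau S_Q$, for which $S=S_P+S_Q$.

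\begin{prop}[Axis Selection] \label{prop: axis}
Let $A=I+\tau S+O(\tau^2)$ depend smoothly on $\tau$, where $S$ is symmetric with simple eigenvalues. Let $a$ be a unit eigenvector for the smallest one. Fix $k>0$, a constant $\nu$, and a compact set $K_1\subset\mathcal M$. For all small $\tau>0$, the nominal system has two exponentially stable periodic orbits within $O(\tau)$ of $\mathcal C_+$ and $\mathcal C_-$, and their basins cover $K_1$ up to a null set.
\end{prop}
\begin{pf}
We use the persistence theorem of \citet{fenichel1971, fenichel1974} in the following form. Suppose that a compact invariant manifold carries an isometric flow and has exponentially contracting normal linearization. Then it persists as a graph of any prescribed finite smoothness, jointly in the parameter. Moreover, every solution starting in a fixed neighborhood is asymptotic to a solution on the graph.

By \eqref{eq: linear}, this applies to $\mathcal S$ and gives $(\varrho,d,\chi)$ as a function of $(\tau,F)$. By Proposition \ref{prop: sphere} and continuous dependence, all solutions from $K_1$ enter the fixed neighborhood when $\tau$ is small. It remains to study the flow on the graph.

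\emph{Averaged motion of the axis.} Along an unperturbed circle, the first-order term of the graph in $\tau$ is a periodic solution of \eqref{eq: linear} with input $Su$. It is therefore the steady-state response to that input. With $w:=(I-nn^\top)Sn$,
\begin{equation*}
Su=(w^\top u)\,n+(u^\top Su)\,u+(f^\top Su)\,f .
\end{equation*}
The axis obeys $\dot n=\tilde\omega_fu-\tilde\omega_uf$. A shift by half a period reverses $u$ and $f$ and preserves the last two coefficients above. So these coefficients contribute nothing to the mean of $\dot n$.

The first coefficient is a sinusoid with derivative $\omega\,w^\top f$. By \eqref{eq: transfer}, with $G_i:=\im G(i\omega)$, it produces
\begin{equation*}
\tilde\omega_u=-\tau\sin\beta\;w^\top u,\quad \tilde\omega_f=-\tau(G_r\,w^\top u+G_i\,w^\top f).
\end{equation*}
The means of $(w^\top u)u$, $(w^\top u)f$ and $(w^\top f)u$ are $w/2$, $n\times w/2$ and $-n\times w/2$. Hence the first-order part of $\dot n$ has mean $\tau\mathcal L(n)$, where
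\begin{equation} \label{eq: LL}
\mathcal L(n):=-\tfrac12G_r\,w+\tfrac12(G_i+\sin\beta)\,n\times w .
\end{equation}

The zeros of $\mathcal L$ are the six unit eigenvectors of $S$. Consider one with eigenvalue $S_1$, and let $S_2,S_3$ be the other eigenvalues. The linearization has trace $-\frac12G_r(S_2+S_3-2S_1)$, and its determinant is a positive multiple of $(S_2-S_1)(S_3-S_1)$. By \eqref{eq: passive}, all six zeros are hyperbolic. The points $\pm a$ are sinks, and the others are saddles or sources.

\emph{Behavior near the zeros.} Over a disc of radius $r$ about a zero, take a section of the map $F\mapsto n$. In local coordinates, the return map is $n+(2\pi\tau/\omega)\mathcal L(n)+O(\tau^2)$ in the $C^1$ sense. By the implicit function theorem, it has a hyperbolic fixed point of the same type within $O(\tau)$ of the zero.

In a norm adapted to $D\mathcal L$, the linear part contracts and expands by factors $1\mp c\tau$, with $c>0$. The remainder has Lipschitz constant $O(\tau r+\tau^2)$. Fix $r$ small, independently of $\tau$. Then a displacement from the fixed point whose unstable part dominates grows geometrically until it leaves the disc, while one whose stable part always dominates decays. Thus every orbit that stays in the disc converges to the fixed point.

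\emph{Every solution ends in one disc.} As in Proposition \ref{prop: fast}, a correction of order $\tau$ removes the oscillating part of the derivative of $n^\top Sn$. We obtain a function $V=n^\top Sn+O(\tau)$ on the graph with
\begin{equation*}
\dot V=-\tau G_r\|w\|^2+O(\tau^2).
\end{equation*}
So $V$ can increase only where $\|w\|^2=O(\tau)$, and there it is within $O(\tau)$ of an eigenvalue of $S$. Consequently $V(t')\leq V(t)+O(\tau)$ for all $t'\geq t$.

Since $\dot n=O(\tau)$, each passage from distance $r/2$ to distance $r$ from a zero lowers $V$ by at least a positive amount independent of $\tau$. There are therefore finitely many such passages. Since $V$ is bounded, $n$ also comes within $r/2$ of a zero at arbitrarily late times. Hence it eventually stays in one disc.

Every solution from $K_1$ thus converges to one of six hyperbolic periodic orbits. Two of them are exponentially stable. The stable manifolds of the other four have positive codimension, so they are null sets.
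\end{pf}

\begin{rem}
The field \eqref{eq: LL} has the form of the Landau--Lifshitz equation for an anisotropic magnet \citep{landau1935}. Its dissipative part is the gradient descent of the Rayleigh quotient of $S$, so the swarm finds a principal axis without estimating any second derivative. For $\nu=0$, the damping \eqref{eq: passive} comes entirely from the twist $\chi$, that is, from regulating the full attitude.
\end{rem}

\subsection{Deployment Preservation and Main Result}

The remaining robots are handled by a standard contraction argument \citep{simpson2014}.

\begin{lem} \label{lem: contraction}
If $\theta_1+\eta\leq\bar\theta<\pi$ on $[0,t_1)$, then $\eta(t)\leq\eta(0)e^{-ct}$ on that interval, where $c:=k(\bar\theta/2)\cot(\bar\theta/2)$.
\end{lem}
\begin{pf}
All $E_i$ solve \eqref{eq: error}, whose first term generates isometries. The second term is $-k$ times the gradient of $\theta^2/2$. In curvature $1/4$, the Hessian of this function has eigenvalues $1$ and $(\theta/2)\cot(\theta/2)$. The minimizing geodesic from $E_1$ to $E_i$ is unique and lies in $\{\theta\leq\bar\theta\}$. By the first variation formula, its length decays at rate at least $c$.
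\end{pf}

We can now state the main result, which solves Problem \ref{prob: main} in the four regimes for swarms with small initial spread.

\begin{thm} \label{thm}
Fix $s,k>0$ and an accuracy $\epsilon>0$. Choose a model, a roll rate, a compact set $K\subset\mathcal M$ and a set $\mathcal T\subset\R^3$ in one of the following ways.
\begin{enumerate}[label=(\roman*)]
\item $A=I$, $\nu(t)$ is continuous, $K$ is arbitrary, and $\mathcal T$ is the sphere of radius $r_*$ about $p^*$.
\item Assumption \ref{as: concave} holds, $K$ is arbitrary, $\nu$ is constant with $|\nu|$ sufficiently large given these data, and $\mathcal T=\Sigma$.
\item $A$ and $\nu$ are as in Proposition \ref{prop: ridge}, $K$ lies in the basin of $\mathcal C_+$ or of $\mathcal C_-$, and $\mathcal T$ is the corresponding circle \eqref{eq: circle}.
\item $A$ and $\nu$ are as in Proposition \ref{prop: axis} with $\tau$ small, $K$ lies in the basin of one of its two stable orbits, and $\mathcal T$ is the curve traced by $p$ on that orbit.
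\end{enumerate}
Then there are a closed ball $B$ and $\epsilon_0>0$ with the following property. For every smooth field $\sigma$ and non-degenerate deployment $x^0$ with mismatch at most $\epsilon_0$ on $B$, there is $\eta_0>0$ such that every swarm with
\begin{gather*}
p_c(0)\in B,\qquad X(0)\in K,\\
\eta(0)\leq\eta_0,\qquad \max_i\|x_i(0)-x_i^0\|\leq\eta_0
\end{gather*}
behaves as follows.
\begin{enumerate}[label=(\alph*)]
\item The closed loop is well defined for all $t\geq0$, and the spread decays exponentially.
\item The deployment stays non-degenerate and converges to a non-degenerate limit.
\item For all large $t$, $\operatorname{dist}(p_c,\mathcal T)\leq\epsilon$ and $|\theta_i-\pi/2|\leq\epsilon$ for every $i$.
\end{enumerate}
\end{thm}
\begin{pf}
Let $\mathcal U$ be the set of states with $\operatorname{dist}(p,\mathcal T)<\epsilon/2$ and $|\theta-\pi/2|<\epsilon/2$. By the four propositions and Lemma \ref{lem: shadow}, it captures $K$. Take $\Delta_0,T,K'$ from Definition \ref{def: capture}. Let $B$ contain the unit neighborhood of the model positions of $K'$, and set $\epsilon_0:=\frac14\min\{1,\epsilon,\Delta_0/s\}$. Fix $\bar\theta$ with $\max_{K'}\theta<\bar\theta<\pi$, and let $c$ be as in Lemma \ref{lem: contraction}.

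We measure deployments in the norm $\max_i\|x_i\|$. Choose $r>0$ so that all deployments within distance $r$ of $x^0$ are non-degenerate and have mismatch at most $2\epsilon_0$. Let $C$ bound $\|\partial_x\Phi\|$ for these deployments and $p_c\in B$. Choose $\eta_0>0$ such that
\begin{gather*}
4s(1+2C)\eta_0\leq\Delta_0,\qquad (1+2s/c)\eta_0<r,\\
2\eta_0\leq\bar\theta-\max\nolimits_{K'}\theta .
\end{gather*}

Consider the maximal interval $[0,t_1)$ on which the solution exists with $X\in\mathcal M$, $p_c\in B$, $\eta\leq2\eta_0$ and $x$ within $r$ of $x^0$. On it, $\|\dot p_c-sx_B\|\leq s\eta$ and $\|\dot x_i\|\leq2s\eta$. Differentiating \eqref{eq: modelpos} gives
\begin{equation*}
\Delta=(\partial_{p_c}\Phi-I)\dot p_c+(\dot p_c-sx_B)+\partial_x\Phi\,\dot x ,
\end{equation*}
so $\|\Delta\|\leq2s\epsilon_0+s(1+2C)\eta\leq\Delta_0$. Hence $X$ stays in $K'$.

Lemma \ref{lem: contraction} now gives $\eta\leq\eta_0e^{-ct}$, and therefore $\|x_i-x_i^0\|\leq(1+2s/c)\eta_0<r$. Moreover, $\|p_c-p\|\leq2\epsilon_0\leq1/2$, so $p_c$ stays away from the boundary of $B$. The full state thus remains in a compact set on which the closed loop is regular and all the defining conditions hold with a margin. It follows that $t_1=\infty$, which proves (a). Since $\dot x$ is integrable, (b) follows. Finally, (c) follows from $X\in\mathcal U$ for $t\geq T$, $\|p_c-p\|\leq\epsilon/2$ and $\eta\to0$.
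\end{pf}

\begin{cor}[The Roll Is Not Free] \label{cor}
Let $\sigma(y)=\sigma_0-\|y-p_\sigma\|^2$. For every $s,k,r>0$ and every constant $\nu\neq0$, a six-robot swarm has a nonempty open set of initial states from which the deployment stays non-degenerate and
\begin{equation*}
\liminf_{t\to\infty}\|p_c(t)-p_\sigma\|>r .
\end{equation*}
\end{cor}
\begin{pf}
Let $x^0$ be the octahedron with vertices $(\pm D,0,0)$, $(0,\pm D,0)$ and $(0,0,\pm D/\sqrt\kappa)$. By Section \ref{sec: models}, the model with $A=\mathrm{diag}(1,1,1/\kappa)$ and $p^*=p_\sigma$ has zero mismatch. Choose $\kappa>1$ so that the center in \eqref{eq: circle} is farther than $r+1$ from $p_\sigma$. Then apply case (iii) of Theorem \ref{thm} with $\epsilon=1$ and $K$ a compact neighborhood of $\mathcal C_+$ in its basin.
\end{pf}

For this octahedron, $\ell=P\nabla\sigma$ is an ascending direction at every $p_c\neq p_\sigma$. With $\nu=0$, the same deployment has a stable orbit of radius $r_*$ centered at the source, for every $\kappa>1$.

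\begin{rem}
Corollary \ref{cor} does not conflict with the alignment result of \citet{source}, which secures an attitude error $\mu^*$ by taking $k\geq\sqrt2\,\|\dot m_d\|/\mu^*$. On the terminal motions of Propositions \ref{prop: sphere} and \ref{prop: ridge}, $\|\dot m_d\|=\pi k/2$. The turn rate grows with the gain, so that rule can hold there only with $\mu^*\geq\pi/\sqrt2$.
\end{rem}

\section{Numerical Example}
\label{sec: example}

We evaluate \eqref{eq: circle} for the field and the octahedron of Corollary \ref{cor}. The values below come from the formula; no simulation was run. We take the speed, gain and roll rate of the source-seeking simulation in \citet{source}, namely $s=15$, $k=\sqrt2\pi/1.6\approx2.78$ and $\nu=\pi$. Then $r_*\approx3.44$, the orbit has radius $2.79$, and its center is displaced by $2.01\kappa$. The distance from the centroid to the source on the stable orbit is as follows.

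\begin{center}
\begin{tabular}{lccc}
\hline
Aspect ratio $\sqrt\kappa$ & $2$ & $5$ & $10$\\
\hline
Distance for $\nu=0$ & $3.44$ & $3.44$ & $3.44$\\
Distance for $\nu=\pi$ & $8.51$ & $50.3$ & $201$\\
\hline
\end{tabular}
\end{center}

On all of these orbits, $\|\dot m_d\|\approx4.36$, whereas the gain was designed for a turn rate of $\pi/4$.

\section{Conclusion}
\label{sec: conclusion}

We described the terminal motion of a nearly synchronized constant-speed swarm under $\SO$ alignment in four regimes, with the deployment preserved for all time. The length $2s/(\pi k)$ sets the scale in each of them. A constant roll displaces the stable orbit of an axisymmetric flat swarm in proportion to the condition number, which suggests switching the roll off when the swarm must stay near the source.

Several questions remain open. We did not treat strong triaxial anisotropy at moderate roll, determine the basins in Proposition \ref{prop: ridge}, or compute the thresholds on the roll rate, anisotropy, mismatch and spread. We also did not treat swarms whose attitudes still differ widely when the loop is closed.

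\end{document}
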